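# Hardest One-Dimensional Subproblems When the Variance Depends on the Unknown

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Donoho and Liu showed that, for affine estimation of a linear functional in Gaussian noise, a convex problem is exactly as difficult as its hardest line segment. We determine what becomes of this identity when variances depend on the unknown, as they do in random sampling.

If variances are concave in the unknown and their ratios are at least $\kappa$, the minimax affine risk is at most $4/(3+\kappa)$ times that of the hardest segment. This constant is best possible for every $\kappa\in[0,1]$. At $\kappa=1$ it gives the Gaussian identity. At $\kappa=0$ it gives the factor $4/3$ for every dominated convex sampling model, at every sample size.

In these sampling models we also reduce the known bound on the ratio of affine to unrestricted minimax risk from $7.02$ to $2.23$. Under a Lindeberg condition, a two-stage estimator removes the factor $4/3$. The hardest segment then determines the unrestricted minimax risk asymptotically within $25\%$, as it does in Gaussian noise.

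**Key Words and Phrases:** Minimax theorem, linear functional, modulus of continuity, bounded normal mean, density estimation.

## 1. Introduction

Suppose $Y_1,\dots,Y_n$ are drawn independently from an unknown member of a convex family of distributions, and a linear functional is to be estimated under squared error loss. Stein (1956) suggested measuring the difficulty of such a problem by that of its hardest one-parameter subfamily. How much can this measurement miss?

For observations in Gaussian noise the answer is known. Following Ibragimov and Hasminskii (1984), Donoho and Liu (1989, Theorem 3.1) proved that for affine estimators it misses nothing, provided the parameter set is compact, convex and symmetric. Donoho (1994) removed symmetry and compactness. For arbitrary estimators it therefore misses at most the Ibragimov–Hasminskii constant $\mu^*\le 5/4$.

For sampling, less is known. Donoho and Liu (1991a) showed that the Hellinger modulus of continuity gives the rate of convergence. Donoho and Liu (1991b) obtained asymptotic bounds within $25\%$ in three density estimation problems. Juditsky and Nemirovski (2009) treated confidence intervals in several non-Gaussian models, and showed that affine intervals of level $95\%$ are within a factor $4.58$ of the shortest. For squared error, the best general result known to us is Theorem 1 of Polyanskiy and Wu (2021), which places an affine estimator within a factor $(1+\sqrt e)^2\approx7.02$ of a two-point lower bound.

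The Gaussian proofs use the fact that the variance of an affine estimator is the same at all parameter values. In sampling it is only a concave function of the parameter. We find exactly what this costs:

> *When variances are concave in the unknown, the affine risk of the full problem is at most 4/3 of the affine risk of the hardest segment, and no smaller constant will do.*

This is one end of a sharp inequality (Theorems 3.1 and 3.2) whose other end is the Gaussian identity. For sampling, the inequality and the ideas behind it lead to three further results.

[I1] *A formula for the risk.* The Gaussian formula for the minimax affine risk, with a distance of Le Cam type in place of the norm, is correct within the factor $4/3$ at every sample size.

[I2] *Near minimaxity of affine estimators.* The minimax affine risk is at most $2.23$ times the unrestricted minimax risk of the hardest segment (Theorem 4.2).

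[I3] *Recovery of the Gaussian constants.* When no single observation has much influence, a nonlinear estimator does asymptotically as well on the full problem as affine estimators do on the hardest segment (Theorem 5.1). Affine estimators cannot do this in general. As a consequence, the formula found by Donoho and Liu (1991b) in three cases holds in every dominated convex model that satisfies a Lindeberg condition (Theorem 8.2).

Sections 2–5 state the results. Section 6 gives the main argument, Section 7 the examples showing sharpness, and Section 8 applications. The remaining proofs are in Section 9.

## 2. Risk of the Hardest Segment

### 2.1. The setting

Let $\mathbf X$ be a convex subset of a real vector space, and let $L$ be affine on $\mathbf X$. The law of the data depends on $x\in\mathbf X$. We are given a linear space $\mathbf G$ of statistics with finite variances, containing the constants. Its members are called *affine estimators*. Write
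$$B(g,x)=L(x)-E_xg,\qquad V(g,x)=\operatorname{Var}_xg,\qquad R(g,x)=B(g,x)^2+V(g,x).$$

A *class* is a convex subset $\mathbf C$ of $\mathbf G$ that is stable under adding constants. Call it *closed* if the following holds: whenever a net $(g_\alpha)$ in $\mathbf C$ has finite pointwise limits $B(g_\alpha,\cdot)\to B_0$ and $V(g_\alpha,\cdot)\to V_0$, some $g\in\mathbf C$ has $B(g,\cdot)=B_0$ and $V(g,\cdot)\le V_0$. We assume throughout:

**(A)** For each $g\in\mathbf G$, the mean $E_xg$ is affine in $x$. The variance $V(g,x)$ is concave in $x$ and continuous on each polytope in $\mathbf X$.

**(B)** Either $\mathbf G$ is closed, or $\mathbf X$ is compact in a topology making every $B(g,\cdot)$ and $V(g,\cdot)$ continuous.

Let $R_A$ and $R_N$ be the minimax risks over $\mathbf X$ among affine estimators and among all estimators. Let $R_A^1$ and $R_N^1$ be the suprema of the corresponding minimax risks over line segments in $\mathbf X$. Put
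$$S(\mathbf C)=\sup_{x,x'\in\mathbf X}\ \inf_{g\in\mathbf C}\ \tfrac12\{R(g,x)+R(g,x')\},\qquad S=S(\mathbf G).$$
Clearly $S\le R_A^1\le R_A$ and $R_N^1\le R_N\le R_A$.

There are two main examples.

*The Gaussian model.* We observe $y=Kx+\sigma z$, with $K$ a linear map into $l_2$ and $z$ white noise. Affine estimators are $c+\langle w,y\rangle$ with $w\in l_2$.

*The sampling model.* We observe $Y_1,\dots,Y_n$ i.i.d. $P_x$, where $x\mapsto P_x$ is affine and the family is dominated by a $\sigma$-finite measure. Affine estimators are $\sum_if(Y_i)$, with $f$ square integrable under every $P_x$. Here we put $\sigma=n^{-1/2}$. We write $\mathbf G_\eta$ for the class with $\sup f-\inf f\le\eta$.

Both models satisfy (A). Neither needs compactness, by the following lemma, proved in Section 9.

**Lemma 2.1.** *In both models $\mathbf G$ is closed. In the sampling model each $\mathbf G_\eta$ is closed.*

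Assumption (A) also holds for Poisson counts with means affine in $x$, and for independent observations with different laws, each affine in $x$.

### 2.2. Evaluation by the modulus

Let $\rho_N(\tau,\sigma)$ be the minimax risk for estimating $\theta\in[-\tau,\tau]$ from one $N(\theta,\sigma^2)$ observation. Its affine counterpart is $\rho_A(\tau,\sigma)=\sigma^2\tau^2/(\sigma^2+\tau^2)$. We use three known facts.

- The risk $\rho_N$ is the supremum of the Bayes risks, and is attained by a Bayes rule.
- The uniform prior on $\pm1$ is least favorable for $\rho_N(1,1)$, which equals $0.4496\ldots$ (Casella and Strawderman, 1981).
- The constant $\mu^*=\sup_\tau\rho_A(\tau,1)/\rho_N(\tau,1)$ is at most $5/4$, by the computation of Donoho, Liu and MacGibbon (1990).

Consider a segment $\{x_\theta:|\theta|\le1\}$, and put $\Delta=(L(x_1)-L(x_{-1}))/2$. In the sampling model write $P_\theta=P_{x_\theta}$ and $M=P_0$. Then $dP_\theta=(1+\theta\gamma)\,dM$, where $|\gamma|\le1$ and $\int\gamma\,dM=0$. Define
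$$D=\int\gamma^2dM,\qquad W=1+(n-1)D,\qquad k=\Delta/W.$$
This notation for a segment is used throughout. The quantity $D$ is Le Cam's divergence between the endpoints.

Define the *length* $d$ of the segment to be $2\sqrt{D/(1-D)}$ in the sampling model and $\|Kx_1-Kx_{-1}\|$ in the Gaussian model. The modulus of continuity is
$$b(\varepsilon)=\sup\{|L(x_1)-L(x_{-1})|:\ d\le\varepsilon\}.$$

**Theorem 2.2.** *In both models,*
$$S=\sup_{\varepsilon>0}\frac{b^2(\varepsilon)}{\varepsilon^2}\,\rho_A(\varepsilon/2,\sigma).\tag{2.1}$$

**Proof.** In the sampling model, add the best constant to $\sum f(Y_i)$. The average of its risks at the two endpoints is then
$$Q(f)=(\Delta-n\langle f,\gamma\rangle)^2+n\{\operatorname{Var}_Mf-\langle f,\gamma\rangle^2\},$$
with inner product in $L_2(M)$. Completing the square gives
$$Q(k\gamma+\phi)=Q^*+n(n-1)\langle\phi,\gamma\rangle^2+n\operatorname{Var}_M\phi,\qquad Q^*=\frac{\Delta^2(1-D)}W.\tag{2.2}$$
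So the minimum is $Q^*=4\Delta^2/(4+d^2/\sigma^2)$. In the Gaussian model, minimizing $(\Delta-\langle w,K(x_1-x_{-1})\rangle/2)^2+\sigma^2\|w\|^2$ gives the same expression. Now take the supremum over segments, and note that $\rho_A(\varepsilon/2,\sigma)/\varepsilon^2=1/(4+\varepsilon^2/\sigma^2)$. □

## 3. Risk of the Full Problem

Say that the model has *variance ratio at least* $\kappa\in[0,1]$ if
$$V(g,x)\ge\kappa V(g,x')\qquad\text{for all }g\in\mathbf G\text{ and }x,x'\in\mathbf X.$$
Every model has variance ratio at least $0$.

**Theorem 3.1.** *Assume (A) and (B), and let the variance ratio be at least $\kappa$. Then*
$$S\ \le\ R_A^1\ \le\ R_A\ \le\ \frac4{3+\kappa}\,S.\tag{3.1}$$
*In particular, $R_A\le\frac43R_A^1$ always.*

In the Gaussian model $\kappa=1$, and (3.1) with (2.1) is the identity of Donoho and Liu, in the generality given to it by Donoho (1994). In the sampling model, (3.1) shows that the same formula is correct within a factor $4/3$. No symmetry, smoothness or large sample is needed.

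**Theorem 3.2.** *Let $0\le\kappa<1$ and $c<4/(3+\kappa)$. There is a sampling model on three points, with $\mathbf X$ a triangle and variance ratio at least $\kappa$, in which $R_A>cR_A^1$.*

The proofs occupy Sections 6 and 7. We first turn to the comparison with nonlinear estimators.

## 4. Comparison of the Risk with a Modulus

In this section and the next we work in the sampling model. Recall that $\chi^2(P'\|P)$ is the least constant $c\le\infty$ such that $(P'f-Pf)^2\le c\operatorname{Var}_Pf$ for all bounded $f$. Define a two-sided modulus
$$b_\chi(\varepsilon)=\sup\{|L(x)-L(x')|:\ \chi^2(P_x\|P_{x'})\le\varepsilon^2,\ \ \chi^2(P_{x'}\|P_x)\le\varepsilon^2\}.$$
With this modulus, the Gaussian lower bound of Donoho and Liu (1989, Theorem 2.1) holds for sampling with no error term.

**Theorem 4.1.** *Let $\tau>0$. If both $\chi^2$-divergences between the endpoints of a segment are at most $4\tau^2/n$, the minimax risk on that segment is at least $\Delta^2\rho_N(\tau,1)/\tau^2$. Hence, for every $n$,*
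$$R_N^1\ge\sup_{\varepsilon>0}\frac{b_\chi^2(\varepsilon)}{\varepsilon^2}\,\rho_N(\varepsilon/2,\sigma).\tag{4.1}$$

**Proof.** Put $s=n/\tau^2$. The hypothesis says that $\operatorname{Var}_{\pm1}f\ge s\langle f,\gamma\rangle^2$ for bounded $f$. So, for $|m|<1$,
$$\operatorname{Var}_mf=\tfrac{1+m}2\operatorname{Var}_1f+\tfrac{1-m}2\operatorname{Var}_{-1}f+(1-m^2)\langle f,\gamma\rangle^2\ge(s+1-m^2)\langle f,\gamma\rangle^2.$$
For $f=\gamma/(1+m\gamma)$, both $\operatorname{Var}_mf$ and $\langle f,\gamma\rangle$ equal the Fisher information
$$I(m)=\int\frac{\gamma^2}{1+m\gamma}\,dM.$$
Therefore $I(m)\le1/(s+1-m^2)$.

Give $\theta$ a prior on $[-1,1]$ with mean $m$ and variance $w>0$. Then $w\le1-m^2$. After one observation $Y$, the posterior mean is $m+w\gamma(Y)/(1+m\gamma(Y))$, and $Y$ has marginal law $P_m$. The Bayes risk is thus
$$w-w^2I(m)\ \ge\ w-\frac{w^2}{s+w}.$$
The right side is the risk of the best affine rule based on one $N(\theta,s)$ observation. So, for every prior, replacing $Y$ by such an observation does not increase the Bayes risk. (When $w=0$ this is trivial.)

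Apply this conditionally on the other $n-1$ observations, and replace the observations one at a time. The Bayes risk of the sample is then at least that of one $N(\theta,s/n)$ observation. The supremum of the latter over priors is $\rho_N(1,1/\tau)=\rho_N(\tau,1)/\tau^2$. Multiplying by $\Delta^2$ gives the first claim, and $\tau=\varepsilon\sqrt n/2$ gives (4.1). □

The replacement step is Lindeberg's device. The same reasoning is familiar from the "less noisy" ordering of channels, whose connection with $\chi^2$ is studied by Makur and Polyanskiy (2018).

**Theorem 4.2.** *For every $n$,*
$$\rho_N(1,1)\,\frac{b_\chi^2(2\sigma)}4\ \le\ R_N^1\ \le\ R_N\ \le\ R_A\ \le\ \frac{b_\chi^2(2\sigma)}4.\tag{4.2}$$
*Neither outer constant can be improved. In particular $R_A\le2.23\,R_N^1$.*

The lower bound is (4.1) at $\varepsilon=2\sigma$. The upper bound is proved in Section 9, and sharpness in Section 7.2. We do not claim that the resulting ratio $2.23$ is sharp.

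**Remark.** Polyanskiy and Wu use a one-sided $\chi^2$-modulus. In place of domination they assume the compactness alternative of (B), with $f$ ranging over a space that contains the constants and is dense in each $L_2(P_x)$. Theorems 2.2, 3.1, 4.1 and 4.2 hold under their hypotheses too. Domination is used only to obtain (B), and each particular $f$ chosen for a segment can be approximated in $L_2(M)$.

## 5. Nonlinear Estimators and the Gaussian Constants

The factor $4/3$ belongs to affine estimators. It can be avoided when the segments can be handled by estimators with small summands. For $0<S<\infty$, define the *Lindeberg index*
$$\delta=\inf_{\eta>0}\frac{\eta^2+S(\mathbf G_\eta)-S}{S}.$$
Like $S$, it is computed from pairs of points alone. Section 8 gives bounds on it.

**Theorem 5.1.** *In the sampling model with $0<S<\infty$, for every $n$,*
$$\frac{S}{\mu^*\{1+(4\delta)^{1/3}\}^3}\ \le\ R_N^1\ \le\ R_N\ \le\ \{1+16\max(\delta^{1/4},n^{-1})\}\,S.\tag{5.1}$$

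**Corollary 5.2.** *Let $n\to\infty$ and $\delta\to0$. The model and the functional may vary with $n$. Then*
$$\limsup\frac{R_N}{R_A^1}\le1,\qquad\limsup\frac{R_N}{R_N^1}\le\mu^*\le\frac54,\qquad\limsup\frac{R_A}{R_N^1}\le\frac43\mu^*\le\frac53.$$

The corollary follows from (5.1) and (3.1). Its first two bounds are those of the Gaussian theory. In the last one, $5/3$ cannot be replaced by $5/4$; see Section 7.1.

The upper bound in (5.1) is proved in Section 6.3.

**Proof of the lower bound.** Take a segment and $0<\lambda<1$. The two $\chi^2$-divergences between $P_\lambda$ and $P_{-\lambda}$ are $4\lambda^2I(\pm\lambda)$. Put $I_\lambda=\max(I(\lambda),I(-\lambda))$. Theorem 4.1, applied to the subsegment $|\theta|\le\lambda$, and the definition of $\mu^*$ give
$$\mu^*R_N^1\ge\frac{\Delta^2}{\lambda^{-2}+nI_\lambda}.\tag{5.2}$$
Write $D_t=\int_{|\gamma|>t}\gamma^2dM$, and let $0<\varepsilon<1$. Splitting the integral that defines $I$ shows that
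$$I_\lambda\le\frac D{1-\varepsilon}+\frac{D_t}\varepsilon\qquad\text{if }\lambda\le1-\varepsilon\text{ and }\lambda t\le\varepsilon.\tag{5.3}$$

Suppose the segment has $Q^*>0$. Let $f$ have $\sup f-\inf f\le\eta$, and put $t=2\eta/|k|$. Where $|\gamma|>t$, we have $|k\gamma-(f-Mf)|\ge|k\gamma|/2$. So (2.2) gives
$$\tfrac14nk^2D_t\le n\operatorname{Var}_M(f-k\gamma)\le Q(f)-Q^*.$$
Choose $\lambda$ by $\lambda^{-2}=(1-\varepsilon)^{-2}+t^2/\varepsilon^2$. Then (5.3) applies, and
$$\lambda^{-2}+nI_\lambda\le\frac{1+nD}{(1-\varepsilon)^2}+\frac{4\{\eta^2+Q(f)-Q^*\}}{\varepsilon^2k^2}.$$
Now $\Delta^2\ge(1+nD)Q^*$ and $k\Delta=\Delta^2/W\ge Q^*$. Hence (5.2) yields
$$\frac1{\mu^*R_N^1}\le\frac1{(1-\varepsilon)^2Q^*}+\frac{4\{\eta^2+Q(f)-Q^*\}}{\varepsilon^2(Q^*)^2}.$$
The infimum of $Q(f)$ over the permitted $f$ is at most $S(\mathbf G_\eta)$. Choose segments with $Q^*\to S$, and then optimize $\eta$. This gives
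$$\frac S{\mu^*R_N^1}\le\frac1{(1-\varepsilon)^2}+\frac{4\delta}{\varepsilon^2}.$$
The infimum of the right side over $\varepsilon$ is $\{1+(4\delta)^{1/3}\}^3$. □

## 6. Tangent Lines and the Minimax Inequality

An estimator has maximum risk at most $r^2$ when all its points $(B,V)$ lie under the parabola $B^2+V=r^2$. The argument has two steps. We first find, for each symmetric pair of tangents to this parabola, an estimator whose points lie under those tangents. We then use a guess at the variance to choose the point of tangency.

We need the following case of Fan's (1953) minimax theorem. If $\Phi(u,z)$ is real valued, convex in $u$ on a convex set, and concave and continuous in $z$ on a compact convex set, then $\inf_u\max_z\Phi=\max_z\inf_u\Phi$.

### 6.1. Three lemmas

**Lemma 6.1 (Reduction Lemma).** *Let $\mathbf C$ be a closed class. Let $\varphi(B,V)$ be either $B^2+V$ or $2a|B|+V$ with $a>0$. Suppose that for each polytope in $\mathbf X$, some $g\in\mathbf C$ has $\varphi(B(g,x),V(g,x))\le c$ on that polytope. Then some $g\in\mathbf C$ has this property on all of $\mathbf X$.*

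**Proof.** Index such estimators by the finite subsets of $\mathbf X$ that span the polytopes, ordered by inclusion. At each $x$, bias and variance are eventually bounded, so they converge along a universal subnet. The limits satisfy the inequality, and closedness supplies $g$. □

**Lemma 6.2 (Tangent Lemma).** *Let $\mathbf C$ be a class. Suppose that $\mathbf C$ is closed or that $\mathbf X$ is compact as in (B). If $r^2>S(\mathbf C)$ and $a>0$, there is $g\in\mathbf C$ with*
$$2a|B(g,x)|+V(g,x)\le r^2+a^2\qquad\text{for all }x\in\mathbf X.\tag{6.1}$$

**Proof.** By Lemma 6.1 and (A), it suffices to treat compact $\mathbf X$. Put
$$\Phi(g;x,x')=a\{B(g,x)-B(g,x')\}+\tfrac12\{V(g,x)+V(g,x')\}.$$
This is convex in $g$, and concave and continuous in $(x,x')$. Since $\pm aB\le(a^2+B^2)/2$,
$$\Phi(g;x,x')\le a^2+\tfrac12\{R(g,x)+R(g,x')\}.$$
So $\max_{x,x'}\inf_g\Phi<a^2+r^2$. By Fan's theorem, some $g$ has $\Phi\le a^2+r^2$ at all pairs.

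For this $g$, the two numbers $\max_x\{\pm2aB(g,x)+V(g,x)\}$ have average at most $a^2+r^2$. Adding a constant to $g$ moves them by opposite amounts. Choose the constant that makes them equal. □

Fix $r>\sqrt{S(\mathbf C)}$ and an integer $J\ge1$. Put $h=r/J$ and $a_j=jh$ for $1\le j\le J$. Let $g_j$ satisfy (6.1) with $a=a_j$.

Suppose we have guesses $v_1,\dots,v_J\ge0$ at the variances of these estimators. Put
$$\hat z_j=\frac{r^2-a_j^2-v_j}{2a_j}.$$
Since $\hat z_J\le0$, there is a first index $l$ with $\hat z_l\le0$. Define a probability vector $(p_j)$ as follows. If $l=1$, put $p_1=1$. If $l>1$, place the weights on $l-1$ and $l$ so that $\sum p_j\hat z_j=0$.

**Lemma 6.3 (Selection Lemma).** *The estimator $g=\sum p_jg_j$ satisfies*
$$R(g,x)\le r^2+2rh+(e(x)+h)^2,\qquad\text{where }\ e(x)=\sum_jp_j\frac{|V(g_j,x)-v_j|}{2a_j}.\tag{6.2}$$

**Proof.** Fix $x$, and define $z_j$ by $V(g_j,x)=r^2-a_j^2-2a_jz_j$. Then (6.1) reads $|B(g_j,x)|\le a_j+z_j$. In particular $z_j\ge-a_j\ge-r$.

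Let bars denote averages with weights $p_j$. Convexity of $|B|$ and of $V$ in the estimator gives
$$R(g,x)\le(\bar a+\bar z)^2+r^2-\overline{a^2}-2\,\overline{az}\le r^2+\bar z^2+2\sum p_j(\bar a-a_j)(z_j+r).$$
Here we used $\bar a^2\le\overline{a^2}$ and $\sum p_j(\bar a-a_j)=0$. On the support of $p$ we have $\bar a-a_j\le h$, and $z_j+r\ge0$. So
$$R(g,x)\le r^2+\bar z^2+2h(\bar z+r)\le r^2+2rh+(\bar z+h)^2.$$
Finally, $e(x)=\sum p_j|z_j-\hat z_j|$. If $l>1$, this gives $|\bar z|\le e(x)$. If $l=1$, then $-h\le z_1\le e(x)$. In both cases $|\bar z+h|\le e(x)+h$. □

### 6.2. Proof of Theorem 3.1

Assume $S<\infty$ and take $\mathbf C=\mathbf G$. Here the guesses use no data. Let $V_j^*=\sup_xV(g_j,x)$, which is at most $r^2+a_j^2$. Put
$$v_j=\frac{1+\kappa}2V_j^*,\qquad\zeta=\frac{1-\kappa}{1+\kappa},\qquad a_*=r\sqrt{\frac\zeta{2+\zeta}}.$$
Since $\kappa V_j^*\le V(g_j,x)\le V_j^*$, we have $|V(g_j,x)-v_j|\le\zeta v_j$. Thus, for all $x$,
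$$e(x)\le e^*:=\sum p_j\frac{\zeta v_j}{2a_j}.$$

We bound $e^*$ in two ways. First, $(1+\zeta)v_j=V_j^*\le r^2+a_j^2$, so $\zeta v_j/(2a_j)\le a_j+\hat z_j$. As $\sum p_j\hat z_j\le0$, this gives $e^*\le a_l$. Hence $e^*\le a_*+h$ if $l=1$ or $a_{l-1}\le a_*$.

Otherwise $l>1$ and $a_{l-1}>a_*$. Then $\sum p_j\hat z_j=0$, and $\zeta(r^2-a_*^2)=2a_*^2$, so
$$e^*=\sum p_j\frac{\zeta(r^2-a_j^2)}{2a_j}\le\frac{a_*^2}{a_{l-1}}\le a_*.$$

Lemma 6.3 now gives $R_A\le r^2+2rh+(a_*+2h)^2$. Let $J\to\infty$, and then $r^2\downarrow S$. We obtain
$$R_A\le\Big(1+\frac\zeta{2+\zeta}\Big)S=\frac4{3+\kappa}\,S.\qquad\square$$

### 6.3. Proof of the upper bound in Theorem 5.1

Now the guesses are estimated. Put $u=\max(\delta^{1/4},n^{-1})$. If $u>1/8$, the bound follows from Theorem 3.1. Otherwise put $m=\lceil nu\rceil$ and $J=\lceil1/u\rceil$, so that
$$nu\le m\le2nu,\qquad 1/u\le J\le9/(8u).$$

Take $\mathbf C=\mathbf G_\eta$ and $r^2>S(\mathbf G_\eta)$, and write $g_j=\sum_if_j(Y_i)$. From the first $2m$ observations form
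$$v_j=\frac nm\sum_{i=1}^m\tfrac12\{f_j(Y_{2i-1})-f_j(Y_{2i})\}^2.$$
Each summand lies in $[0,\eta^2/2]$ and has mean $V(g_j,x)/n\le2r^2/n$. So $v_j$ is unbiased for $V(g_j,x)$, with variance at most $n\eta^2r^2/m$. Compute the weights $p_j$ from these guesses. Then
$$E_x\,e(x)^2\le\sum_{j=1}^J\frac{\operatorname{Var}_xv_j}{4a_j^2}\le\frac{n\eta^2J^2}{4m}\sum_{j\ge1}j^{-2}\le\frac{n\eta^2J^2}{2m}.$$

The estimator is
$$\hat L=\frac n{n-2m}\sum_{i>2m}\sum_jp_jf_j(Y_i).$$
Given the first $2m$ observations, the weights are fixed. The conditional bias of $\hat L$ is then that of $\sum p_jg_j$, and its conditional variance is $n/(n-2m)$ times as large. By (6.2) and $(e+h)^2\le2e^2+2h^2$,
$$R_N\le\frac n{n-2m}\Big\{r^2\Big(1+\frac2J+\frac2{J^2}\Big)+\frac{nJ^2}m\eta^2\Big\}.$$
Let $r^2\downarrow S(\mathbf G_\eta)$. Since $nJ^2/m\ge1+2/J+2/J^2$, optimizing $\eta$ gives
$$\frac{R_N}S\le\frac n{n-2m}\Big\{1+\frac2J+\frac2{J^2}+\frac{nJ^2}m\delta\Big\}\le\frac{1+4u}{1-4u}\le1+16u.\qquad\square$$

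### 6.4. Relation to earlier proofs

Donoho and Liu find a hardest segment and show that its minimax affine estimator is minimax for the whole set. Theorem 3.2 shows that this can fail in sampling.

Applying a minimax theorem to a function of an estimator and a *pair* of parameters, and then balancing by an added constant, is the method of Juditsky and Nemirovski (2009). Polyanskiy and Wu (2021) use a closely related duality. We borrow this method in Lemma 6.2 and in the proof of Theorem 4.2. The step added here is to keep the whole family of tangents and select within it.

Pilot estimates have also been used before to apply the Gaussian theory to samples. Ignatiadis and Wager (2022) estimate the marginal density for this purpose. Our pilot estimates only $J$ numbers, however large the model is.

## 7. Sharpness

### 7.1. Proof of Theorem 3.2

Fix $0<\kappa<1$, and put
$$v(\lambda)=1-(1-\kappa)\lambda,\qquad A=\frac{2(1+\kappa)}{\sqrt{1-\kappa}}.$$
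Let $\mathbf X=\{(\lambda,\theta):|\theta|\le\lambda\le1\}$ and $L=\theta$. For large $n$, define laws on $\{-1,0,1\}$ by
$$P(Y=\pm1)=\frac{v(\lambda)}4\pm\frac{A\theta}{2\sqrt{2n}},\qquad P(Y=0)=1-\frac{v(\lambda)}2.$$
Ratios of corresponding probabilities are at least $\kappa-o(1)$. Since $\operatorname{Var}_Pf=\min_cP(f-c)^2$, so is the variance ratio. The statistic $Z=\sqrt{2/n}\sum Y_i$ has mean $A\theta$ and variance $v(\lambda)-A^2\theta^2/n$.

*The full problem.* Replacing $f(y)$ by $-f(-y)$ preserves the maximum risk. By convexity it suffices to consider odd $f$, that is, estimators $cZ$. Let $\beta=1/(3+\kappa)$. Place prior mass $\beta/2$ at each of $(1,\pm1)$, and the rest at $(0,0)$. The average risk of $cZ$ is
$$\beta(1-cA)^2+c^2\{1-\beta(1-\kappa)-\beta A^2/n\}.$$
Minimizing over $c$ gives
$$\liminf R_A\ge\Big\{\frac1\beta+\frac{A^2}{1-\beta(1-\kappa)}\Big\}^{-1}=\frac{1-\kappa}{(3+\kappa)^2}.\tag{7.1}$$

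*The segments.* Consider a segment on which $\lambda$ ranges over $[\lambda_1,\lambda_2]$.

If $\lambda_2-\lambda_1>n^{-1/4}$, then $\theta$ is an affine function of $P(Y=0)$ along the segment, with slope $O(n^{1/4})$. The proportion of zeros gives an unbiased affine estimator with risk $O(n^{-1/2})$.

Otherwise $v(\lambda_1)\le(1+n^{-1/4}/\kappa)\,v(\lambda_2)$. The risk of $cZ$ is at most $(1-cA)^2\lambda_2^2+c^2v(\lambda_1)$. Its minimum over $c$ is at most
$$(1+n^{-1/4}/\kappa)\,\{\lambda_2^{-2}+A^2/v(\lambda_2)\}^{-1}.$$
The function $\lambda^{-2}+A^2/v(\lambda)$ is convex. Its derivative vanishes at $\lambda=1/2$, where its value is $4(3+\kappa)/(1-\kappa)$. All these bounds are uniform over segments, so
$$\limsup R_A^1\le\frac{1-\kappa}{4(3+\kappa)}.\tag{7.2}$$

The ratio of (7.1) to (7.2) is $4/(3+\kappa)$. To prove the theorem, carry out the construction with a value slightly larger than the prescribed $\kappa$, and take $n$ large. □

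**Remark.** In this example $\delta=O(1/n)$, by Section 8.1. Theorem 5.1 then gives $\liminf R_A/R_N\ge4/(3+\kappa)$, which exceeds $5/4$ when $\kappa<1/5$. So affine estimators need not be within $25\%$ of minimax, even for a trinomial with all probabilities bounded away from zero.

### 7.2. The constants in Theorem 4.2

Let $Y_i\in\{-1,1\}$ have mean $\theta/\sqrt n$, with $|\theta|\le\tau$ and $L=\theta$. The $\chi^2$-divergence of the law at $\theta'$ from the law at $\theta$ is $(\theta-\theta')^2/(n-\theta^2)$. Hence $b_\chi(2\sigma)/2\to\min(\tau,1)$.

Also $R_N\to\rho_N(\tau,1)$. The lower bound follows from Theorem 4.1. For the upper bound, apply the Gaussian minimax rule, which is bounded and continuous, to $n^{-1/2}\sum Y_i$, and use the central limit theorem uniformly in $\theta$.

The choice $\tau=1$ shows that the left constant in (4.2) is sharp. Letting $\tau\to\infty$, so that $\rho_N(\tau,1)\to1$, does the same for the right constant.

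## 8. Applications

The Lindeberg index can be bounded in terms of the model alone. Put
$$\Lambda_n(t)=\sup\ n\int_{|\gamma|>t\sqrt W}\gamma^2\,dM,$$
the supremum being over all segments. Since $|\gamma|\le1$, only segments with $W<t^{-2}$ contribute.

**Lemma 8.1.** *Let $n\ge2$ and $t>0$. For every functional with $0<S<\infty$,*
$$\delta\le16t^2+4\Lambda_n(t).$$

The proof is in Section 9. It follows that Corollary 5.2 applies to all such functionals under the condition

**(L)** $\Lambda_n(t)\to0$ as $n\to\infty$, for every $t>0$.

### 8.1. Example: Multinomial models

Consider any convex multinomial model whose cell probabilities are all at least $p>0$. Put $N=(n-1)p$, with $n\ge2$. Then $\gamma^2\le D/p\le W/N$, so $\Lambda_n(N^{-1/2})=0$ and $\delta\le16/N$. Theorem 5.1 gives
$$\frac S{\mu^*(1+4N^{-1/3})^3}\le R_N\le(1+32N^{-1/4})\,S.$$
The error terms depend only on $N$, which is essentially the smallest expected cell count.

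### 8.2. Example: Density estimation

Condition (L) holds for any fixed convex, equicontinuous family of densities on a cube that is bounded away from zero. Indeed, $W<t^{-2}$ forces $D=O(1/n)$, and the $L_1$ distance between the endpoint densities is at most $2\sqrt D$. Equicontinuity and the lower bound then give $\sup|\gamma|\to0$, uniformly over these segments. So $\Lambda_n(t)=0$ for large $n$.

This covers Hölder classes of every positive exponent in every dimension. By comparison, Nussbaum's (1996) equivalence with white noise on an interval requires an exponent above $1/2$.

### 8.3. Hölderian moduli

Following Donoho and Liu (1989), put
$$\xi_A(q)=2^{2q-2}q^q(1-q)^{1-q},\qquad\xi_N(q)=\sup_{\nu>0}\nu^{2q-2}\rho_N(\nu/2,1).$$

**Theorem 8.2.** *Fix a sampling model satisfying (L). Suppose $b(\varepsilon)\sim A\varepsilon^q$ as $\varepsilon\to0$, with $A>0$ and $0<q<1$. Then*
$$\xi_N(q)\le\liminf\frac{R_N}{b^2(n^{-1/2})}\le\limsup\frac{R_N}{b^2(n^{-1/2})}\le\xi_A(q).$$

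The proof is in Section 9. Table I of Donoho and Liu (1989) therefore applies to all these problems. For example, the two bounds differ by at most $18\%$ at $q=2/3$, and by at most $7\%$ at $q=1/2$.

The result can also be put in terms of the Hellinger distance, defined by $H^2=\int(\sqrt{dP_1}-\sqrt{dP_{-1}})^2$. We have $D\le H^2\le D+\int\gamma^4dM$. Under (L), it follows that $\sqrt n(d-2H)\to0$ uniformly over segments with $nD$ bounded. So the Hellinger modulus $\omega$ satisfies $\omega(\varepsilon)\sim b(2\varepsilon)$. The upper bound becomes $q^q(1-q)^{1-q}\omega^2(n^{-1/2})/4$, which is the formula of Donoho and Liu (1991b).

We do not know whether the bound $\limsup R_N/R_A^1\le1$ remains true with no Lindeberg condition.

## 9. Proofs

**Proof of Lemma 2.1.** Let $(g_\alpha)$ be a net as in the definition of closedness, and pass to a universal subnet.

In the Gaussian model, write $g_\alpha=c_\alpha+\langle w_\alpha,y\rangle$. The $w_\alpha$ are eventually bounded, so they converge weakly. Convergence of the mean at one $x$ shows that $c_\alpha$ converges. The limiting estimator has the required bias, and its variance is small enough by weak lower semicontinuity of the norm.

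In the sampling model, write $g_\alpha=\sum f_\alpha(Y_i)$. For each $x$, the $f_\alpha$ are eventually bounded in $L_2(P_x)$, so they have a weak limit $f_x$ there. If $z$ is the midpoint of $x$ and $x'$, then $P_x\le2P_z$, so $f_x=f_z$ almost surely under $P_x$. The same holds for $x'$. Writing $p_x$ for the densities, we conclude that $f_x=f_{x'}$ almost everywhere on $\{p_x>0,\ p_{x'}>0\}$.

A dominated family has a countable subfamily with the same null sets (Halmos and Savage, 1949). Call it $\{P_{x_j}\}$. At each point, let $f=f_{x_j}$ for the first $j$ with $p_{x_j}>0$, and let $f=0$ if there is none. Then $f=f_x$ almost surely under each $P_x$. By weak convergence, $\sum f(Y_i)$ has the required bias and variance.

For $\mathbf G_\eta$, each $f_\alpha$ takes values in an interval $[c_\alpha,c_\alpha+\eta]$. The $c_\alpha$ are eventually bounded, so they converge to some $c$. Every $f_x$ then lies in $[c,c+\eta]$ almost surely, and we may truncate $f$ to this interval. □

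**Proof of the upper bound in Theorem 4.2.** Let $r>b_\chi(2\sigma)/2$. We seek $g$ with $B^2+V\le r^2$ everywhere. By Lemma 6.1 we may assume $\mathbf X$ compact. For $g_1,g_2\in\mathbf G$ and $\alpha_1,\alpha_2>0$, put $g=g_1+g_2$ and
$$\Psi=\frac{B(g,x)-B(g,x')}2+\frac{V(g_1,x)}{4\alpha_1}+\alpha_1+\frac{V(g_2,x')}{4\alpha_2}+\alpha_2.$$
This is jointly convex in $(g_1,g_2,\alpha_1,\alpha_2)$, and concave and continuous in $(x,x')$. Its infimum over $\alpha_1,\alpha_2$ is
$$\frac{B(g,x)-B(g,x')}2+\sqrt{V(g_1,x)}+\sqrt{V(g_2,x')}.\tag{9.1}$$

If both $\chi^2$-divergences of the pair are at most $4/n$, the choice $g_1=g_2=0$ makes (9.1) at most $b_\chi(2\sigma)/2$.

If instead $\chi^2(P_{x'}\|P_x)>4/n$, some bounded $f$ has $P_xf-P_{x'}f>2\sqrt{\operatorname{Var}_{P_x}f/n}$. Taking $g_1=t\sum f(Y_i)$ and $g_2=0$, with $t\to\infty$, sends (9.1) to $-\infty$. The other divergence is handled by $g_2$ in the same way.

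By Fan's theorem, one choice of $(g_1,g_2,\alpha_1,\alpha_2)$ gives $\Psi\le r$ at all pairs. Equivalently,
$$\max_x\Big\{B(g,x)+\frac{V(g_1,x)}{2\alpha_1}+2\alpha_2\Big\}+\max_x\Big\{-B(g,x)+\frac{V(g_2,x)}{2\alpha_2}+2\alpha_1\Big\}\le2r.$$
Add a constant to $g_1$ to make the two maxima equal. Then at each $x$, with $B=B(g,x)$,
$$V(g_1,x)\le2\alpha_1(r-B-2\alpha_2),\qquad V(g_2,x)\le2\alpha_2(r+B-2\alpha_1).$$
The triangle inequality for standard deviations and the Cauchy–Schwarz inequality give
$$V(g,x)\le\Big\{\sqrt{2\alpha_1}\sqrt{r-B-2\alpha_2}+\sqrt{r+B-2\alpha_1}\sqrt{2\alpha_2}\Big\}^2\le(r+B)(r-B).$$
Thus $R(g,x)\le r^2$. □

**Proof of Lemma 8.1.** The middle half of a segment has $\Delta/2$ and $D/4$ in place of $\Delta$ and $D$. By (2.2), for $n\ge2$,
$$S\ge\frac{\Delta^2/4}{1+nD/(4-D)}\ge\frac{\Delta^2}{4W}.$$
So $k^2W\le4S$ for every segment.

Let $f=k\gamma\,1\{|\gamma|\le t\sqrt W\}$. Then $\sup f-\inf f\le\eta:=4t\sqrt S$. With $D'=\int_{|\gamma|>t\sqrt W}\gamma^2dM$, (2.2) gives
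$$Q(f)-Q^*\le k^2nD'\{1+(n-1)D'\}\le k^2W\,nD'\le4S\Lambda_n(t).$$
Hence $S(\mathbf G_\eta)-S\le4S\Lambda_n(t)$, and the lemma follows. □

**Proof of Theorem 8.2.** Shrinking any segment about its midpoint by a factor $\lambda$ makes $D\le\lambda^2$. Since $b$ is finite near zero, it is therefore bounded. In the formula
$$S=\sup_{\varepsilon>0}\frac{b^2(\varepsilon)}{4+n\varepsilon^2},$$
any fixed range $\varepsilon\ge\varepsilon_0>0$ thus contributes $O(1/n)$. Also $\sup_\varepsilon\varepsilon^{2q}/(4+n\varepsilon^2)=\xi_A(q)n^{-q}$, with the maximum at a point of order $n^{-1/2}$. So $S\sim\xi_A(q)b^2(n^{-1/2})$. The upper bound follows from Theorem 5.1 and Lemma 8.1.

For the lower bound, fix $\nu>0$ and $0<\varepsilon<1$. Choose segments with $d\le\nu n^{-1/2}$ and $2|\Delta|\sim b(\nu n^{-1/2})$. They have $nD\le\nu^2/4$, so $W$ is bounded, and (L) gives $nD_\varepsilon\to0$. By (5.3) with $t=\varepsilon$ and $\lambda=1-\varepsilon$,
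$$n\lambda^2I_\lambda\le(1-\varepsilon)\nu^2/4+o(1).$$
For large $n$, Theorem 4.1 therefore applies to the subsegment $|\theta|\le\lambda$ with $\tau=\nu/2$. It gives
$$\liminf\frac{R_N}{b^2(n^{-1/2})}\ge(1-\varepsilon)^2\,\nu^{2q-2}\rho_N(\nu/2,1).$$
Let $\varepsilon\to0$ and take the supremum over $\nu$. □
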